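# Any change detector can localize the changepoint to a logarithmic fraction of its delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alarm time of a sequential change detector misses the changepoint by the detection delay. We show that the detector itself holds enough information to do much better. If it raises false alarms at rate $1/A$ and responds within $D$ steps, then black-box calls to it yield a confidence set of size $O(D/\log A)$, using no observation after the alarm. The construction needs a pre-change reference sample, but no score function, model or structure on the sample space. Its coverage is finite-sample and distribution-free. The size bound holds when the likelihood ratio is bounded, $D$ is at most a small power of $A$, and an alarm before the change is unlikely. It is optimal up to a universal constant. For a fixed pair of distributions with finite Kullback–Leibler divergence, logarithmic delay gives sets of bounded width. We also prove a converse: over any class with bounded likelihood ratios, the minimax detection delay is determined, up to constants, by the minimax localization error.

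**Keywords:** Changepoint localization, post-detection inference, black-box reductions, test martingales.

## 1 Introduction

Independent observations arrive in a measurable space $\mathcal X$, with
$$X_1,\dots,X_{T-1}\sim F_0\quad\text{and}\quad X_T,X_{T+1},\dots\sim F_1,$$
where $T$, $F_0$ and $F_1$ are unknown. A detector chosen by the user raises an alarm at a stopping time $\tau$. The task is to report, at that moment, a set $\mathcal C$ satisfying
$$\mathbb P_{F_0,T,F_1}(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha\quad\text{for all }F_0,T,F_1.\tag{1}$$

Saha and Ramdas (2026) gave the first distribution-free solution. They treat detection and localization as separate problems. The detector supplies the alarm, and the user supplies a *score* that separates single pre-change observations from single post-change ones. The size of the set depends on that score. Yet a good score is hard to obtain when nothing is known about the change, and the alarm may come long before $F_1$ can be estimated.

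This paper asks how much localization accuracy follows from the mere fact that a detector works. Suppose that its false alarm probability per step is at most $1/A$, that it responds within $D$ steps, and that $dF_1/dF_0\le\kappa$. We show that the optimal size of $\mathcal C$ is
$$\frac{D}{\log A}\cdot\log(2\kappa)\cdot\log\frac1\alpha,\tag{2}$$
up to a universal constant, in the range described in Sections 3 and 4. The space $\mathcal X$ and the inner workings of the detector play no role.

The reason is that an alarm is very unlikely without a change. As the $D$ post-change observations are revealed one at a time, the log-probability of the alarm must therefore rise by about $\log A$. Each step of this rise is a bet on one observation. After truncation, the *average* of these bets is a score that gains about $(\log A)/D$ per fresh observation. Moreover, the data that produce the score also certify its quality, whatever $F_1$ is.

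### 1.1 Prior work on post-detection confidence sets for $T$

Ding (2003) and Wu (2007) obtained asymptotic results for CUSUM in exponential families. Saha and Ramdas (2025) allowed arbitrary detectors, given disjoint classes for $F_0$ and $F_1$.

Saha and Ramdas (2026) dispensed with these classes by inverting conformal test martingales. We borrow their division into lower and upper confidence sets. Their bounded-size theorem needs a score whose area under the ROC curve differs from $1/2$ by some $\delta>0$. It also conditions on a delay of at least $s\log T$, with $s>526/\delta^4$. Our bounds need neither a score nor a slow detector.

Our sampling model is narrower than theirs in two ways. We assume independence, where their coverage needs only exchangeability within segments. We also use a pre-change reference sample, which they need only for detectors that neither are distribution-free nor control the total false alarm probability.

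### 1.2 Scores, test martingales and black-box reductions

Offline distribution-free sets were developed by Dandapanthula and Ramdas (2025) and Hore and Ramdas (2026a). Hore and Ramdas (2026b) wrap an interval around a black-box point estimate, and bound its width through a score learned on independent data. Bhattacharyya and Ramdas (2026) learn scores to attain optimal distribution-free *detection* delay. For a change in a univariate mean, Verzelen et al. (2023) showed that localization avoids the multiplicity cost paid for detection. Formula (2) extends this phenomenon to arbitrary detectors and spaces.

Several of our tools are established ones. Koning and van Meer (2025) turn a test into its Doob martingale, a device related to the hybrid argument (Yao, 1982). Averaging sequential predictions is online-to-batch conversion (Cesa-Bianchi et al., 2004). Measuring a score by two exponential moments follows Goldenshluger et al. (2015).

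Two further results are close in spirit. Marcussen et al. (2025) characterize efficient multi-sample distinguishability of a fixed pair through single-sample quantities. Gerber and Polyanskiy (2024) relate goodness-of-fit testing to classification from training samples in particular nonparametric classes. Here the score must be learned from the very observations that caused the alarm, and the class is arbitrary.

### 1.3 Contributions

- **Score-free inference.** We construct a set satisfying (1) for every detector (Theorem 1).
- **A general size bound.** The set attains the rate (2) (Theorems 2 and 3). Under logarithmic delay, finite Kullback–Leibler divergence suffices for bounded width (Corollary 1).
- **Optimality.** The dependence on each of $D$, $A$, $\kappa$ and $\alpha$ is unimprovable, even for known distributions (Theorem 4).
- **Equivalence of the two problems.** For every class with bounded likelihood ratios, detection and localization reduce to each other (Theorem 5).

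Section 2 gives the method, Section 3 bounds its size, Section 4 treats optimality, and Section 5 concludes. All proofs are in the appendix.

## 2 Method

### 2.1 Problem setup

Write $\mathbb P_T$ for $\mathbb P_{F_0,T,F_1}$ and $\mathbb P_\infty$ for the law with no change. Let $X_{u:v}=(X_u,\dots,X_v)$, $\mathcal F_s=\sigma(X_{1:s})$ and $F[g]=\int g\,dF$. The length of a string $z$ is $|z|$.

Set $\phi(z)=1$ if the detector, run on $z$, first alarms at the last entry, and $\phi(z)=0$ otherwise. Black-box access means that we can evaluate $\phi$. Randomized detectors are covered by attaching an independent uniform variable to each observation. If $\tau=\infty$, we put $\mathcal C=\mathbb N$.

**Assumption 1.** A reference sample $Y$ of at least $A$ i.i.d. draws from $F_0$ is available. It is independent of the stream and is not shown to the detector.

The inputs $A$ and $\kappa\ge2$ do not restrict the distributions or detectors for which coverage holds. Define
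$$K=36\log(2\kappa),\quad w=\lfloor A^{1/(90K)}\rfloor,\quad \eta=w^{-30K},\quad \Gamma=8\log w,\quad B=2\log(64/\alpha).$$
We require $w\ge100/\alpha$. Note that $K>49$ and $A\ge\eta^{-3}$.

### 2.2 Extracting a score

Call a positive function $M$ on strings of length at most $j$ *fair* if $\int M(x,z)F_0(dx)=M(z)$ whenever $|z|<j$. For such $z$, define a bet, its truncation, and a damped version:
$$q_z(x)=\frac{M(x,z)}{M(z)},\qquad c_z=\min\{q_z,\,1+K/18\},\qquad f_z=1+\frac{c_z-F_0[c_z]}K.\tag{3}$$
Reading a nonempty string from right to left, define its *evidence* and its *score* by
$$W(z)=\sum_{i=1}^{|z|}\log\Big(2-\frac1{f_{z_{i+1:|z|}}(z_i)}\Big),\qquad S_z=\frac1{|z|}\sum_{i=1}^{|z|}f_{z_{i+1:|z|}}.\tag{4}$$
Both $f_z$ and $S_z$ take values in $[0.9,1.1]$ and have mean one under $F_0$.

**Proposition 1.** *Let $M$ be fair, let $Z$ consist of $j$ i.i.d. draws from $F$, and let $\beta\in(0,1)$.*

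*(i) For every $F$, with probability at least $1-\beta$,*
$$F[1/S_Z]\le1-\frac{W(Z)-\log(1/\beta)}j.$$

*(ii) Suppose $L=dF/dF_0$ exists, and put $\ell=\max\{0,\log(L/\kappa)\}$. With probability at least $1-\beta$,*
$$K\,W(Z)\ge\log\frac{M(Z)}{M(\emptyset)}-\sum_{i=1}^j\ell(Z_i)-\log\frac1\beta.$$

Part (i) says that large evidence certifies the score, and it is the source of coverage. Part (ii) says that growth of $M$ produces evidence, and it is the source of power.

### 2.3 Learning the score from the detector

Fix a candidate changepoint $t$ and let $s=\max\{t-w,0\}$. Everything in this subsection depends on $t$. For $s<n\le s+2w$, call $z$ *admissible for $n$* if $|z|\le n-s$, and set
$$M_n(z)=\eta+\int\phi(X_{1:s},y,z)\,F_0^{\otimes(n-s-|z|)}(dy).\tag{5}$$
Apart from the floor $\eta$, this is the probability of an alarm at time $n$ when the real history is followed by pre-change data and then by $z$. Given $\mathcal F_s$, the function $M_n$ is fair. Let $W_n$ and $S_{n,z}$ be its evidence and score.

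To estimate these, let $R=\lceil\eta^{-5/2}\rceil$. Take from $Y$ disjointly $R$ strings of length $2w$ and $R$ single points. Replace the integral in (5) by an average over initial segments of the strings, and replace $F_0[c_z]$ in (3) by an average over the single points. Hats denote the resulting quantities.

The *learner started at $a\ge t$* reads $X_a,X_{a+1},\dots$, up to $w$ observations. It halts at the first $v$ for which
$$\hat W_n(X_{u:v})\ge2\Gamma\quad\text{for some }u\in[a,v]\text{ and some }n\text{ for which }X_{u:v}\text{ is admissible}.$$
With the lexicographically smallest such $(u,n)$, it returns
$$\hat S^a=\hat S_{n,X_{u:v}},\qquad\gamma_a=\frac{\Gamma}{v-a+1}.$$
The learner is *ready* if it halts by time $\tau$. In the proofs it may run past $\tau$, with $\gamma_a=0$ if it never halts, and $S^a$ denotes $S_{n,X_{u:v}}$ for the same $(n,u,v)$.

Call $t\le\tau$ *recent* if $t>\tau-w+1$, and *remote* otherwise. A recent $t$ is *testable* if
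$$\sum_{s<n<t}\hat M_n(\emptyset)\le1/2.$$
This check limits the effect of conditioning on $\tau\ge t$.

### 2.4 Lower confidence set

For a string $x$ with $|x|\ge w$, let $U(x)$ be the average of $\phi$ over all reorderings of its last $w$ entries. Put $V(x)=\sum_{i=w}^{|x|}U(x_{1:i})$, which is zero if $|x|<w$. Let $\tilde X^{(n)}$ be $X_{1:n}$ with its last $w$ entries shuffled uniformly at random.

The set $\mathcal C_{low}$ is obtained from $\{1,\dots,\tau\}$ by two rules.

**(L1)** Remove a testable $t$ if, for some $k\in\{1,2,4,\dots\}$, the learner started at $t+k$ is ready and
$$k\gamma_{t+k}\ge B,\qquad\sum_{i=t}^{t+k-1}\log\hat S^{t+k}(X_i)\le\frac{k\gamma_{t+k}}2.$$

**(L2)** Remove all remote candidates if $\tau\ge w$ and $V(\tilde X^{(\tau)})\le\alpha/2$.

Rule (L1) fires when the observations just after $t$ score lower than the learner has certified for post-change data. Rule (L2) is a form of error spending (Lan and DeMets, 1983), in which the amount spent at each step is a permutation probability.

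### 2.5 Upper confidence set

The set $\mathcal C_{up}$ is obtained from $\{1,\dots,\tau\}$ by removing each testable $t$ for which, for some $s<u<t$, one of the following holds.

**(U1)** The learner started at $t$ is ready and $\sum_{i=u}^{t-1}\log\hat S^t(X_i)\ge B/2$.

**(U2)** $\hat W_\tau(X_{u:\tau})-\hat W_\tau(X_{t:\tau})\ge\Gamma$.

Rule (U2) handles candidates followed by too few observations to learn a score. In that case much of the evidence for the alarm lies before $t$.

### 2.6 Two-sided confidence set

Let $\mathcal C=\mathcal C_{low}\cap\mathcal C_{up}$.

**Theorem 1.** *Under Assumption 1, for every detector and all $F_0,F_1,T$ with $\mathbb P_\infty(\tau\ge T)>0$,*
$$\mathbb P_T(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha.$$

To avoid choosing $\kappa$, intersect the sets built with $\kappa=2^i$ and level $\alpha/2^i$, over all $i\ge1$ that meet the requirement on $w$. The result, $\mathcal C_{ad}$, satisfies (1) by a union bound.

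*Remark 1.* Every quantity except $V$ takes polynomially many detector calls in $A$. Since $V$ is a sum of at most $\tau$ probabilities, Monte Carlo estimates it within $\alpha/10$, except with probability $\alpha/w$, in time polynomial in $\tau$ and $w$. The proof of Theorem 1 leaves room for both errors. A polynomial-time detector thus gives a polynomial-time confidence set.

## 3 Theoretical guarantees on the size

Assume from now on that $L=dF_1/dF_0$ exists.

**Assumption 2.** $\mathbb P_\infty(\tau=n)\le1/A$ whenever $|n-T|\le2w$.

CUSUM with threshold $A$ satisfies this for all $n$, by Ville's inequality. We state the asymptotic consequences first.

**Theorem 2.** *Fix $\alpha$ and $\kappa$. Consider a sequence of problems satisfying Assumptions 1 and 2 with $A\to\infty$. The space, the distributions, the changepoint and the detector may all vary. If $L\le\kappa$, $D=A^{o(1)}$ and $\mathbb P_T(T\le\tau<T+D)\to1$, then*
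$$|\mathcal C|=O_P\Big(1+\frac D{\log A}\Big).$$

**Corollary 1.** *Fix $\alpha$, $F_0$ and $F_1$ with $\mathrm{KL}(F_1\|F_0)<\infty$. Let $A\to\infty$ under Assumptions 1 and 2, the latter with the window $w$ of $\kappa=2$. If $\mathbb P_\infty(\tau<T)\to0$ and $\tau-T=O_P(\log A)$, then*
$$\max_{t\in\mathcal C_{ad}}|t-T|=O_P(1).$$

*Remark 2.* Only $\log A$ enters the rate. One may therefore take $A$ to be any fixed small power of the detector's nominal threshold, which shrinks the reference sample accordingly.

*Remark 3.* Assumption 2 holds automatically at most changepoints, because at most $A$ integers $n$ have $\mathbb P_\infty(\tau=n)>1/A$. On a horizon $H$, taking $A=\sqrt H$ covers all but $o(H)$ values of $T\le H$, for any detector.

*Remark 4.* Let $F_0$ be uniform on $d$ symbols, let $F_1$ be at total variation distance at least $\varepsilon$, and let $L\le\kappa$. Running the identity test of Diakonikolas et al. (2018) on a sliding window gives $D=O(\varepsilon^{-2}(\sqrt{d\log A}+\log A))$. In the regime of Theorem 2, the set has size $O_P(\varepsilon^{-2}(1+\sqrt{d/\log A}))$. This includes cases with $D\ll d$, where $F_1$ cannot be estimated.

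Both asymptotic results follow from a finite-sample bound. Let $\mathcal C^{rec}$ consist of the recent elements of $\mathcal C$. With $\ell=\max\{0,\log(L/\kappa)\}$, put
$$\mathcal E=\{T\le\tau<T+D\}\cap\Big\{\sum_{i=T}^{T+D-1}\ell(X_i)\le K\log w\Big\}.$$
The second event is certain when $L\le\kappa$.

**Theorem 3.** *Under Assumptions 1 and 2, for every integer $1\le D\le w$ and every $t$,*
$$\mathbb P_T(t\in\mathcal C^{rec},\,\mathcal E)\le\frac{174}\alpha\exp\Big(-\frac{|t-T|\log w}D\Big)+\frac4{w^2}.\tag{6}$$
*Moreover,*
$$\mathbb E_T\big[|\mathcal C^{rec}|\,\mathbf 1_{\mathcal E}\big]\le2+\frac{2D}{\log w}\log\frac{500}\alpha\le2+13000\,\frac{D\log(2\kappa)}{\log A}\log\frac{500}\alpha.\tag{7}$$
*If $D\le w^{1/4}$, then also*
$$\mathbb P_T(\mathcal C\ne\mathcal C^{rec},\,T\le\tau<T+D)\le\frac4\alpha\,\mathbb P_\infty(\tau<T)+D\,F_1(L>\sqrt w)+\frac1w.\tag{8}$$

The idea of the proof is that $M_\tau(\emptyset)$ is tiny, because false alarms are rare, while $M_\tau(X_{T:\tau})$ is not, because the alarm did occur. By Proposition 1(ii), the learners then halt with rates of order $(\log w)/D$. They do not depend on $\tau$ or on the observations they are tested against. This avoids a union bound over alarm times in the final tests, which would cost a factor $\log D$.

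## 4 Optimality

### 4.1 Lower bounds on the size

**Theorem 4.** *Let $A\ge\kappa\ge2$, $D\ge400\log A/\log\kappa$, $T\le A/5$ and $\alpha<1/4$. There are $F_0,F_1$ with $L\le\kappa$, and a detector with $\sup_n\mathbb P_\infty(\tau=n)\le1/A$ and $\mathbb P_T(\tau\ge T+D)\le0.01$, for which the following holds. Any set $\mathcal C'$ with conditional coverage $1-\alpha$ at every changepoint for this one pair satisfies*
$$\mathbb P_T\Big(T\le\tau<T+D,\ \ |\mathcal C'|\ge\frac12\min\Big\{T,\ \frac{D\log\kappa}{300\log A}\log\frac1{4\alpha}\Big\}\Big)\ge\frac14.$$

For $\alpha\le1/8$ and $T$ exceeding the second term in the minimum, this matches (7). Taking $\kappa=A$ shows that, without a condition on $L$, one cannot improve on the order of the delay itself.

The dependence of (8) on early false alarms is also unavoidable.

**Proposition 2.** *Let $\tau=\min\{n:\max_{u\le n}\prod_{i=u}^nL(X_i)\ge A\}$ and $r_t=\mathbb P_\infty(\tau\ge t)$. For every set $\mathcal C'$ satisfying (1) and every integer $H$,*
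$$\frac1A\sum_{T=1}^H\mathbb E_T\big[|\mathcal C'|\,\mathbf 1\{T\le\tau\le H\}\big]\ge\sum_{t=1}^H\big((1-\alpha)r_t-r_{H+1}\big)_+.$$

Here $r_t\ge1-t/A$. So if $H=O(A)$ and $\mathbb P_\infty(\tau\le H)$ exceeds $\alpha$ by a fixed amount, the average size over $T\le H$ is of order at least $A$.

### 4.2 Detection and localization are equivalent

Theorem 4 uses a worst-case pair of distributions. The next result applies to each class separately.

Let $F_0$ be known, and let $\mathcal P_1$ be any nonempty class with $dF/dF_0\le\kappa$ for all $F\in\mathcal P_1$. Allow randomized rules. The minimax delay at average run length $A$ is
$$D^*(A)=\inf_{\tau:\ \mathbb E_\infty\tau\ge A}\ \sup_{F\in\mathcal P_1}\ \sup_T\ \mathbb E_{F_0,T,F}(\tau-T+1\mid\tau\ge T).$$
Let $m^*(n)$ be the least $m\le n$ for which some rule based on $X_{1:2n}$ returns $m$ consecutive integers containing $T$ with probability at least $0.95$, for all $T\le n+1$ and $F\in\mathcal P_1$. Put $m^*(n)=\infty$ if there is none. This is the minimax localization error with at least $n$ post-change observations.

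**Theorem 5.** *If $\log A\ge84K$ and $A\ge D^*(A)^2$, then*
$$\frac{D^*(A)}{36}\ \le\ \inf_{n\ge1}\{n+m^*(n)\log A\}\ \le\ 20000\,K\,D^*(A).$$
*More precisely, $m^*(n)\le84Kn/\log A$ for $n=\lceil200D^*(A)\rceil$. The left inequality holds for all $A\ge e$.*

Thus, in every such class, a constant multiple of $D^*$ post-change observations permits localization to $O(KD^*/\log A)$. With at most $D^*/72$ of them, the error is at least $D^*/(72\log A)$.

## 5 Conclusion and future work

A working detector already contains a score, and that score localizes the change to about a $1/\log A$ fraction of the delay. Conversely, any localizer yields a detector.

Our constants are far too large for the procedure to be used as written, and we report no experiments. Natural next steps are a practical version, the removal of the reference sample, and an extension to exchangeable segments.

## A Omitted proofs

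We use Ville's inequality: a nonnegative supermartingale started at one reaches $x>0$ with probability at most $1/x$. The events $\mathcal G_t$ (accurate estimates) and $\mathcal H_t$ (correct certificates) are given by Lemma 1 in Section A.4.

### A.1 Omitted proofs from Section 2

**Proof of Proposition 1.** (i) Write $f_i=f_{Z_{i+1:j}}$. Integrating out $Z_1,Z_2,\dots$ in turn gives
$$\mathbb E\prod_{i=1}^j\frac{2-1/f_i(Z_i)}{2-F[1/f_i]}=1.$$
By $1+x\le e^x$ and the convexity of $1/x$, the product of the denominators is at most $\exp(j(1-F[1/S_Z]))$. Hence
$$\mathbb E\exp\{W(Z)-j(1-F[1/S_Z])\}\le1,$$
and Markov's inequality gives (i).

(ii) It suffices to prove, for each triple $(q,c,f)$ in (3), that
$$F\big[q\,(2-1/f)^{-K}e^{-\ell}\big]\le1.\tag{9}$$
Indeed, the bets multiply to $M(Z)/M(\emptyset)$, so successive integration and Markov's inequality then give (ii).

Put
$$\lambda=2\kappa,\qquad\theta=\frac{18}K=\frac1{2\log\lambda}\le\frac12,\qquad h=\theta(c-1),\qquad b=1-F_0[c]\in[0,1].$$
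Then $f=1+g/18$ with $g=h+\theta b$. We first claim that
$$h-h^2/3\ge\theta\log\min\{q,\lambda\}.\tag{10}$$
If $q>1+1/\theta$, then $h=1$, and the left side is $2/3>\theta\log\lambda$. Otherwise $x=q-1\le1/\theta$ and $h=\theta x$. Then (10) follows from
$$x-\log(1+x)\ge\frac{x^2}{2(1+x_+)}\ge\frac{\theta x^2}{2(1+\theta)}\ge\frac{\theta x^2}3.$$
Since $g^2\le2h^2+2\theta^2b^2$, inequality (10) implies
$$g-g^2/6\ge\theta\big(\log\min\{q,\lambda\}+b/2\big).$$
For $y=f-1\in[-0.1,0.1]$, the bound $\log x\ge1-1/x$ gives
$$\log(2-1/f)\ge\frac y{1+2y}\ge y-3y^2=\frac{g-g^2/6}{18}.$$
Combining the last two displays,
$$q\,(2-1/f)^{-K}\le\Big(1+\frac{(q-\lambda)_+}\lambda\Big)e^{-b/2}.$$
As $\lambda\ge4$, we have $\lambda\ge1+2\log\lambda=1+1/\theta$. Therefore $F_0[(q-\lambda)_+]\le F_0[q-c]=b$. Also $e^{-\ell}\le1$ and $Le^{-\ell}\le\kappa=\lambda/2$. So the left side of (9) is at most $(1+b/2)e^{-b/2}\le1$. ∎

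**Proof of Theorem 1.** Take the candidate $t=T$.

*Removal by (L2).* This requires $\tau=n$ for some $n\ge T+w-1$. For such $n$, the last $w$ entries of $X_{1:n}$ are i.i.d. and independent of the rest. Hence $(X_{1:n},\tilde X^{(n)})$ is an exchangeable pair, and
$$\mathbb P_T\big(\tau=n,\ V(\tilde X^{(n)})\le\alpha/2\big)=\mathbb E_T\big[U(X_{1:n})\,\mathbf 1\{V(X_{1:n})\le\alpha/2\}\big].$$
Sum over $n\ge T+w-1$. The sum inside the expectation is at most $\alpha/2$, because $V$ accumulates the nonnegative terms $U$. It vanishes on $\{\tau<T\}$, because the reorderings leave $X_{1:T-1}$ unchanged. So (L2) removes $T$ with probability at most $(\alpha/2)\mathbb P_T(\tau\ge T)$.

*Removal by the other rules.* Let $\mathcal R$ be the event that $T$ is testable and one of (L1), (U1), (U2) removes it. We bound the probability of each rule firing on $\mathcal G_T\cap\mathcal H_T$, conditionally on $\mathcal F_s$.

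For (L1), fix a power of two $k<w$, and write $S=S^{T+k}$ and $\gamma=\gamma_{T+k}$. These are functions of $X_{1:s}$, $Y$ and $(X_i)_{i\ge T+k}$, and $X_{T:T+k-1}$ is independent of all three. Firing implies
$$F_1[1/S]\le e^{-\gamma},\qquad k\gamma\ge B,\qquad\prod_{i=T}^{T+k-1}\frac1{S(X_i)}\ge e^{-k\gamma/2-1}.$$
By Markov's inequality, this has probability at most $\mathbb E_T[e^{1-k\gamma/2}\mathbf 1\{k\gamma\ge B\}\mid\mathcal F_s]$.

Given $X_{1:s}$ and $Y$, each learner applies the same map to $w$ i.i.d. draws from $F_1$. The conditional law of $\gamma_{T+k}$ therefore does not depend on $k$. We may thus sum over $k$ inside a single expectation, which gives at most
$$e\sum_{i\ge0}e^{-2^iB/2}\le2e^{1-B/2}.$$

For (U1), condition also on $Y$ and $(X_i)_{i\ge T}$. As $u$ decreases, $\prod_{i=u}^{T-1}S^T(X_i)$ is a martingale with mean one. Firing forces it to reach $e^{B/2-1}$, which has probability at most $e^{1-B/2}$.

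For (U2), fix $n\in[T,T+w)$. Since $2-1/f\le f$, the process $\exp\{W_n(X_{u:n})-W_n(X_{T:n})\}$ is a supermartingale as $u$ decreases from $T$. Firing with $\tau=n$ forces it to reach $e^{\Gamma-2}$. The union over $n$ has probability at most $e^2w^{-7}$.

Adding the probability of $\mathcal H_T^c$,
$$\mathbb P_T(\mathcal R\cap\mathcal G_T\mid\mathcal F_s)\le\frac{3e\alpha}{64}+e^2w^{-7}+22w^{-5}\le0.15\,\alpha.$$

*Conditioning on $\tau\ge T$.* Let $\rho=\mathbb P_T(\tau\ge T\mid\mathcal F_s)$. On $\mathcal R\cap\mathcal G_T$ we have $\tau>s$, so testability gives
$$1-\rho=\sum_{s<n<T}(M_n(\emptyset)-\eta)\le\sum_{s<n<T}\hat M_n(\emptyset)\le\frac12.$$
Hence
$$\mathbb P_T(\mathcal R\cap\mathcal G_T)\le0.15\,\alpha\,\mathbb P_T(\rho\ge1/2)\le0.3\,\alpha\,\mathbb P_T(\tau\ge T).$$
By Lemma 1(a), $\mathbb P_T(\mathcal R\cap\mathcal G_T^c)\le\eta\,\mathbb P_T(\tau\ge T)$. The conditional miscoverage is therefore at most $0.8\alpha+\eta\le\alpha$. ∎

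### A.2 Omitted proofs from Section 3

**Proof of Theorem 2.** Eventually $D\le w^{1/4}$ and $\kappa\le\sqrt w$. Also $\mathbb P_T(\mathcal E)\to1$ and $\mathbb P_\infty(\tau<T)=\mathbb P_T(\tau<T)\to0$. By (8), $\mathcal C=\mathcal C^{rec}$ with probability tending to one. Apply Markov's inequality to (7). ∎

**Proof of Corollary 1.** Fix $\beta>0$. Choose $c$ so that $D=\lceil c\log A\rceil$ eventually satisfies $\mathbb P_T(T\le\tau<T+D)\ge1-\beta$.

Finite divergence gives $F_1[(\log L)_+]<\infty$, so some fixed $\kappa=2^i$ has $F_1[\ell]\le\beta/(100c)$. For this $\kappa$ we have $K\log w\sim(\log A)/90$. Markov's inequality then gives $\mathbb P_T(\mathcal E)\ge1-2\beta$ eventually. Integrability also gives $F_1(L>\sqrt w)=o(1/\log w)$, so the bound (8) tends to zero.

Eventually $\mathcal C_{ad}$ is contained in the $i$-th set. On $\mathcal E$, recent candidates satisfy $|t-T|<w$. Since $D/\log w$ is bounded, the sum of (6) over $d_0<|t-T|<w$ is eventually below $\beta$ for a large fixed $d_0$. ∎

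**Proof of Theorem 3.** On $\mathcal E$, every recent candidate has $|t-T|<w$. Fix such a $t\ne T$, and note that $s<T$. Put $\mu=D/\log w$, so that $\Gamma/D=8/\mu$.

*Step 1: a timely alarm produces evidence.* Let $n$ range over $[T,T+D)\cap(s,s+2w]$. We discard the following events.

1. The event $\mathcal G_t^c$, and $\mathcal H_t^c$ if $t>T$. Their total probability is at most $\eta+22w^{-5}$.
2. The event $\mathbb P_\infty(s<\tau\le s+2w\mid\mathcal F_s)>\eta$. Its probability is at most $2w\eta$, by Assumption 2 and Markov's inequality.
3. The event that $\tau=n$ and $M_n(X_{T:n})<w^{-4}$ for some $n$. Since $M_n(X_{T:n})-\eta=\mathbb P_T(\tau=n\mid\mathcal F_s,X_{T:n})$, its probability is at most $Dw^{-4}\le w^{-3}$.
4. The event that the inequality of Proposition 1(ii), with $\beta=w^{-4}$, fails for some $M_n$ and $Z=X_{T:n}$. Its probability is at most $w^{-3}$.

Together these have probability at most $3w^{-3}$. Work on their complement, on $\mathcal E$, and with $t$ recent.

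Every $M_n(\emptyset)$ with $s<n\le s+2w$ is then at most $2\eta$, and its estimate is at most $3\eta$. So $t$ is testable. Moreover,
$$K\,W_\tau(X_{T:\tau})\ge\log\frac{w^{-4}}{2\eta}-K\log w-4\log w\ge28K\log w.$$
Consequently
$$\hat W_\tau(X_{T:\tau})\ge3\Gamma.\tag{11}$$

*Step 2: candidates $t=T-d$.* If $d<\mu B/2$, the right side of (6) exceeds one. Otherwise, choose a power of two $k$ with $d/2<k\le d$.

By (11), the learner started at $t+k\le T$ is ready. It reads at most $D+d-k\le D+k$ observations, so
$$k\gamma_{t+k}\ge\frac{\Gamma k}{D+k}\ge x:=\min\{2d/\mu,\ 4\log w\}\ge B.$$
If $t$ survives (L1), then $\prod_{i=t}^{t+k-1}S^{t+k}(X_i)>e^{x/2-1}$. These $k$ observations are i.i.d. from $F_0$ and independent of the score, so the product has conditional mean one. Survival thus has probability at most $e^{1-x/2}\le e^{1-d/\mu}+ew^{-2}$.

*Step 3: candidates $t=T+d$.* If the learner started at $t$ is not ready, then $\hat W_\tau(X_{t:\tau})<2\Gamma$. By (11), rule (U2) removes $t$ with $u=T$.

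If it is ready, then $\gamma_t\ge\Gamma/D$, and Lemma 1(b) gives $F_1[1/S^t]\le e^{-8/\mu}$. Surviving (U1) requires $\prod_{i=T}^{t-1}1/S^t(X_i)>e^{-B/2-1}$. These observations are i.i.d. from $F_1$ and independent of the score. Survival thus has probability at most $e^{1+B/2-8d/\mu}$.

Since $e^{1+B/2}\le174/\alpha$, Steps 1–3 prove (6). For (7), sum over $0<|t-T|<w$ using
$$\sum_{d\ge1}\min\{1,e^{c-d/\mu}\}\le\mu(c+1)\qquad(c\ge0),$$
and add one for $t=T$. The last inequality in (7) uses $\log w\ge\log A/(180K)$.

*Step 4: remote candidates.* Fix $n\in[T,T+D)$ with $n\ge w$. The shuffle preserves the first $n-w\le T-1$ entries, so
$$V(\tilde X^{(n)})\le V(X_{1:T-1})+\Delta_n(\tilde X^{(n)}),\qquad\Delta_n(x)=\sum_{i=\max\{w,\,n-w+1\}}^nU(x_{1:i}).$$
We have $\mathbb E_\infty U(X_{1:i})=\mathbb P_\infty(\tau=i)$. Markov's inequality and Assumption 2 therefore give
$$\mathbb P_T\big(V(X_{1:T-1})>\alpha/4\big)\le\frac4\alpha\mathbb P_\infty(\tau<T),\qquad\mathbb P_\infty\big(\Delta_n(X_{1:n})>\alpha/4\big)\le w^2\eta^2.$$

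Except with probability $DF_1(L>\sqrt w)$, we have $L(X_i)\le\sqrt w$ for all $T\le i<T+D$. Put $L'=L\,\mathbf 1\{L\le\sqrt w\}$. Restricted to the event that this bound holds for $T\le i\le n$, the law of $\tilde X^{(n)}$ has density
$$\Lambda(x)=\mathbb E_I\prod_{i\in I}L'(x_i)$$
with respect to $F_0^{\otimes n}$. Here $I$ is a uniform subset of size $j=n-T+1\le D$ of the last $w$ positions.

Now $F_0[L']\le1$ and $F_0[L'^2]\le\sqrt w$. An independent copy $I'$ contains a given set of $r$ positions with probability at most $(j/w)^r$. Hence
$$\mathbb E_\infty\Lambda^2\le\mathbb E\,w^{|I\cap I'|/2}\le\sum_{r=0}^j\binom jr\Big(\frac jw\Big)^rw^{r/2}\le e^{D^2/\sqrt w}\le e.$$
By Cauchy–Schwarz, the restricted probability of $\Delta_n(\tilde X^{(n)})>\alpha/4$ is at most $2w\eta$. The sum over $n$ is below $1/w$. Outside all these events, (L2) removes every remote candidate, which proves (8). ∎

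### A.3 Omitted proofs from Section 4

**Proof of Theorem 4.** Let $p=200\log A/(D\log\kappa)$, so that $p\le1/2$ and $pD\ge200$. Take $F_0=\mathrm{Bernoulli}(p/\kappa)$ and $F_1=\mathrm{Bernoulli}(p)$. Alarm at the first $n\ge D$ at which the last $D$ observations contain at least $3pD/4$ ones.

Chernoff's bound gives
$$\mathbb P_\infty(\tau=n)\le\exp\Big(-pD\Big[\tfrac34\log\tfrac{3\kappa}4-\tfrac34+\tfrac1\kappa\Big]\Big)\le e^{-0.07\,pD\log\kappa}\le\frac1A.$$
For the middle step, the bracket minus $0.07\log\kappa$ is positive at $\kappa=2$ and increasing thereafter. Likewise $\mathbb P_T(\tau\ge T+D)\le e^{-pD/32}\le0.01$. Since $T\le A/5$, it follows that $\mathbb P_T(T\le\tau<T+D)\ge0.79$.

Put $d_1=\log(1/(4\alpha))/(p\log4)$. For $t=T-d\ge1$ with $0\le d\le d_1$,
$$\frac{d\mathbb P_T}{d\mathbb P_t}\le(1-p)^{-d}\le4^{pd}\le\frac1{4\alpha}.$$
Coverage at $t$ then gives $\mathbb P_T(t\notin\mathcal C',\tau\ge T)\le1/4$. There are at least $\min\{T,d_1\}$ such candidates. By Markov's inequality, the probability that $\tau\ge T$ and more than half of them are missing is at most $1/2$. The claim follows, since $0.79-1/2>1/4$ and $200\log4<300$. ∎

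**Proof of Proposition 2.** By a change of measure, the left side equals
$$\frac1A\,\mathbb E_\infty\Big[|\mathcal C'|\,\mathbf 1\{\tau\le H\}\sum_{T\le\tau}\prod_{i=T}^\tau L(X_i)\Big]\ \ge\ \sum_{t=1}^H\mathbb P_\infty(t\in\mathcal C',\ t\le\tau\le H).$$
Apply (1) at changepoint $t$ with post-change law $(1-\varepsilon)F_0+\varepsilon F_1$, and let $\varepsilon\to0$. This gives $\mathbb P_\infty(t\notin\mathcal C',\,t\le\tau\le H)\le\alpha r_t$. Subtract this from $\mathbb P_\infty(t\le\tau\le H)=r_t-r_{H+1}$. ∎

**Proof of Theorem 5.** *From a detector to a localizer.* Take a detector with $\mathbb E_\infty\tau\ge A$ and worst-case delay at most $2D^*$. Let $n=\lceil200D^*\rceil\le201\sqrt A<A$.

As in Lai (1998), there is a $T_0$ with $\mathbb P_\infty(\tau<T_0+n\mid\tau\ge T_0)\le n/A$. Otherwise $\mathbb E_\infty\tau<n\sum_{j\ge0}(1-n/A)^j=A$. With the earlier observations drawn from $F_0$, define
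$$\psi(z)=\mathbb P(\tau<T_0+n\mid\tau\ge T_0,\ X_{T_0:T_0+n-1}=z),$$
$$M(z)=\frac nA+\int\psi(y,z)\,F_0^{\otimes(n-|z|)}(dy).$$
Then $M$ is fair and $M(\emptyset)\le2n/A$. Markov's inequality for the delay gives $F^{\otimes n}[\psi]\ge0.99$ for every $F\in\mathcal P_1$.

In the localization problem, $Z=X_{n+1:2n}$ is i.i.d. from $F$. So $M(Z)\ge1/2$ with probability at least $0.98$. Apply both parts of Proposition 1 with $\beta=1/200$. With probability at least $0.97$, the score $S=S_Z$ satisfies
$$n(1-F[1/S])\ge\frac1K\log\frac A{800n}-\log200\ge\frac{\log A}{2K}-6\ge\frac{\log A}{4K}.$$
On this event $F[1/S]\le1-\gamma\le e^{-\gamma}$, where $\gamma=\log A/(4Kn)$. In particular $\gamma<1$.

Let $\hat T$ maximize $\sum_{i=t}^n(\log S(X_i)-\gamma/2)$ over $1\le t\le n+1$, and put $k=\lceil10/\gamma\rceil$. If $|\hat T-T|\ge k$, then for some $d\ge k$,
$$\prod_{i=T-d}^{T-1}S(X_i)\ge e^5\qquad\text{or}\qquad\prod_{i=T}^{T+d-1}\frac{e^\gamma}{S(X_i)}\ge e^5.$$
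Given $Z$ in the above event, both products are supermartingales in $d$. The total error probability is thus at most $0.03+2e^{-5}<0.05$. Hence
$$m^*(n)\le2k-1\le\frac{21}\gamma=\frac{84Kn}{\log A}\le n,$$
and $n+m^*(n)\log A\le85Kn\le20000KD^*$.

*From a localizer to a detector.* Suppose $m=m^*(n)<\infty$. Given a training string $Z$ of length $n$ and a block $Z'$ of length $m$, run the localizer on $n-m$ simulated draws from $F_0$, followed by $Z'$ and then $Z$. *Flag* the block if the output does not contain $n+1$.

Let $\pi_0(Z)$ and $\pi_F(Z)$ be the flagging probabilities for a block from $F_0$ and from $F$. If $Z\sim F^{\otimes n}$, these two cases have changepoints $n+1$ and $n+1-m$, and no output contains both. So $\mathbb E\pi_0(Z)\le0.05$ and $\mathbb E\pi_F(Z)\ge0.95$. By Markov's inequality, $\pi_0(Z)\le1/4$ and $\pi_F(Z)\ge3/4$ hold together with probability at least $0.6$.

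Divide the stream into rounds. Each consists of a training string followed by $r=\lceil8\log A\rceil$ blocks. Alarm at the end of a round if $\pi_0(Z)\le1/4$ and at least half of its blocks are flagged. The first condition can be checked because $F_0$ is known.

By Hoeffding's inequality, a round with no change alarms with probability at most $e^{-r/8}\le1/A$. So the average run length is at least $A$. A wholly post-change round alarms with probability at least $0.6(1-e^{-1})>1/3$. Allowing for one incomplete round, the expected delay is at most $4(n+rm)\le36(n+m\log A)$. ∎

### A.4 Auxiliary lemma

**Lemma 1.** *Fix a candidate $t$, and let $s=\max\{t-w,0\}$.*

*(a) There is an event $\mathcal G_t$ with $\mathbb P_T(\mathcal G_t^c\mid X_1,X_2,\dots)\le\eta$ on which*
$$|\hat M_n(\emptyset)-M_n(\emptyset)|\le\eta,\qquad|\hat W_n(z)-W_n(z)|\le1,\qquad|\log\hat S_{n,z}(x)-\log S_{n,z}(x)|\le1/w.$$
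*These hold for all $s<n\le s+2w$, all nonempty admissible substrings $z$ of $X_{s+1:s+3w}$, and all entries $x$ of $X_{s+1:s+3w}$. In particular, the sums in (L1) and (U1) are within one of their exact versions.*

*(b) If $t\ge T$, there is an event $\mathcal H_t$ with $\mathbb P_T(\mathcal H_t^c\mid\mathcal F_s)\le22w^{-5}$ and the following property. On $\mathcal G_t\cap\mathcal H_t$, every learner that starts at some $a\in[t,t+w)$ and halts satisfies $F_1[1/S^a]\le e^{-\gamma_a}$.*

**Proof.** (a) Condition on the stream and put $\xi=1/(5w)$. Let $z$ range over the admissible substrings, including the empty one. Let $x$ range over the entries of $X_{s+1:s+3w}$ and the $R$ single reference points. Define $\mathcal G_t$ by requiring, wherever the quantities are defined, that:

- $\hat M_n$ is within $\eta\xi$ of $M_n$ at $z$ and at $(x,z)$;
- the average of the exact function $c_z$ over the single points is within $K\xi$ of $F_0[c_z]$.

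There are at most $2w(3w)^2(3w+R+2)\le\eta^{-3}/2$ requirements. The reference strings are independent of the single points. So by Hoeffding's inequality, each requirement fails with probability at most
$$2\exp(-2R\eta^2\xi^2)\le2\exp(-\eta^{-1/3}).$$
The union has probability at most $\eta$.

On $\mathcal G_t$, the floor $M_n\ge\eta$ gives $\hat q_z(x)/q_z(x)\in[1-3\xi,1+3\xi]$. Since $c_z\le0.08K$, it follows that $|\hat c_z(x)-c_z(x)|\le0.24K\xi$, and hence $|\hat f_z(x)-f_z(x)|\le1.5\xi$.

Both $f_z$ and $\hat f_z$ lie in $[0.9,1.1]$. On that interval, $\log f$ and $\log(2-1/f)$ are Lipschitz with constant $1.4$. The sum defining $W_n$ has at most $2w$ terms, so its error is at most $4.2w\xi\le1$. The error in $\log S_{n,z}(x)$ is at most $2.1\xi\le1/w$.

(b) Condition on $\mathcal F_s$. Apply Proposition 1(i) with $\beta=e^{1-\Gamma}$ to each $M_n$ and each admissible $X_{u:v}$ with $t\le u\le v<t+2w$. Let $\mathcal H_t$ be the event that all these inequalities hold. Its complement has probability at most $(2w)^3e^{1-\Gamma}\le22w^{-5}$.

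On $\mathcal G_t$, the string selected by a learner has $W_n(X_{u:v})\ge2\Gamma-1$. On $\mathcal H_t$ this gives
$$F_1[1/S^a]\le1-\frac\Gamma{v-u+1}\le1-\gamma_a\le e^{-\gamma_a}.\qquad∎$$
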